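# A Short Proof of the Relaxation Laws for the One-Dimensional Ising Model without Detailed Balance Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakai and Hukushima calculated how the magnetization of an Ising chain relaxes under two dynamics with a skew detailed balance condition. One dynamics leaves the dynamical critical exponent at $z=2$, and the other lowers it to $z=1$ under a closure assumption. We derive both results from a single equation of motion, for the magnetization plus a small multiple of the auxiliary spin. For the first dynamics, the integrated autocorrelation time is then exact at every system size. For the second, one Cauchy–Schwarz inequality replaces the closure assumption in the calculation of the autocorrelation function and its integral.

KEYWORDS: Markov chain Monte Carlo, Ising model, Glauber dynamics, skew detailed balance condition

## 1. Introduction

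The cost of a Markov chain Monte Carlo calculation is governed by the time over which its samples stay correlated. The standard algorithms [1, 2] obey the detailed balance condition (DBC), and Peskun's theorem [3] compares their efficiency. Correct sampling requires only that the target distribution be stationary, and giving up DBC can shorten the correlation time [4, 5]. Turitsyn, Chertkov and Vucelja [6] gave a general construction, in which an auxiliary spin selects a preferred direction of motion and DBC is replaced by a skew detailed balance condition (SDBC).

Sakai and Hukushima [7] applied this construction to Glauber's Ising chain [8]. They analyzed two rules for flipping the auxiliary spin, called the SH₁ and SH₂ types. For a large system they found that the magnetization density and its autocorrelation function decay as $e^{-\kappa t}$, so that the associated times equal $1/\kappa$, with

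$$
\kappa_1=\alpha(1+\delta^2)(1-\gamma),\qquad
\kappa_2=\alpha\bigl(1-\gamma+\delta\sqrt{1-\gamma^2}\bigr),
\tag{1.1}
$$

respectively. Here $\alpha$ is the unit of rate, $\gamma=\tanh2\beta J$, and $\delta$ measures the violation of DBC. Both rates exceed Glauber's rate, and $\kappa_2$ changes the dynamical critical exponent from $2$ to $1$.

Their calculation is formal. For each type it eliminates the auxiliary spin from two coupled equations, neglecting a time derivative at large system size. For the SH₂ type it also assumes that a higher correlation factorizes near equilibrium. Later work includes a review [9], extensions of the algorithm [10], a scaling limit for the mean-field model [11], and general comparisons of asymptotic variances [12, 13]. We know of no later proof of Eq. (1.1).

In this paper we follow one observable instead of two, and treat both types together. If the factorization is granted, as in Ref. 7, both rates are read off from one exact equation. Removing the factorization takes one inequality, applied twice. No scaling limit, spectral gap or analysis of eigenmodes is needed.

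For the SH₁ type, our observable is the linear combination implicit in Ref. 7, with the neglected term kept. Adding such a small correction to a slow variable is the perturbed test function method [14]. Bounding a remainder by the Dirichlet form is the standard $H_{-1}$ estimate of Kipnis and Varadhan [15, 16]. We borrow these ideas but use no theorem from these works.

Section 2 fixes the notation and records two equilibrium averages. Section 3 contains the proof, and §4 collects the results and gives two by-products.

## 2. Reversible Glauber Dynamics

### 2.1 Ising model in one dimension

Consider $N\ge3$ spins $\sigma_j=\pm1$ on a ring, with equilibrium distribution $\pi(\sigma)\propto\exp(\beta J\sum_j\sigma_j\sigma_{j+1})$. The coupling $J$ may have either sign. Put

$$
m=\frac1N\sum_j\sigma_j,\qquad u=\frac1N\sum_j\sigma_j\sigma_{j+1},\qquad
\theta=\tanh\beta J,\qquad \chi=\frac{1+\theta}{1-\theta}.
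$$

Since $\gamma=2\theta/(1+\theta^2)$, we have

$$
1-\gamma\theta=(1-\gamma)\chi=\sqrt{1-\gamma^2}.
\tag{2.1}
$$

Under $\pi$, the bonds $\sigma_j\sigma_{j+1}$ are independent signs of mean $\theta$, conditioned on having product $1$. This event has probability $(1+\theta^N)/2$. Hence $\langle\sigma_j\sigma_{j+k}\rangle_{\rm eq}=(\theta^k+\theta^{N-k})/(1+\theta^N)$ for $0\le k<N$, and

$$
\langle m^2\rangle_{\rm eq}=\frac{\chi}{N}\,\frac{1-\theta^N}{1+\theta^N},\qquad
\langle(u-\theta)^2\rangle_{\rm eq}\le\frac{2(1-\theta^2)}{N(1+\theta^N)}.
\tag{2.2}
$$

Also $\langle m\rangle_{\rm eq}=0$ by symmetry. For $J>0$ the correlation length is $\xi=-1/\log\theta$, so that $\gamma=1/\cosh(1/\xi)$. As $\xi\to\infty$,

$$
1-\gamma\sim\frac1{2\xi^2},\qquad \sqrt{1-\gamma^2}\sim\frac1\xi .
\tag{2.3}
$$

### 2.2 Transition rates and time scales

Let $F_j$ flip the $j$-th spin. Glauber's rate for this flip,

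$$
c_j(\sigma)=\frac\alpha2\Bigl[1-\frac\gamma2\sigma_j(\sigma_{j-1}+\sigma_{j+1})\Bigr]>0,
$$

satisfies DBC: $\pi(\sigma)c_j(\sigma)=\pi(F_j\sigma)c_j(F_j\sigma)$. With $\kappa_0=\alpha(1-\gamma)$,

$$
\frac2N\sum_jc_j=\alpha(1-\gamma u),\qquad \frac2N\sum_jc_j\sigma_j=\kappa_0m .
\tag{2.4}
$$

By the second identity, $m$ decays at rate $\kappa_0$ in Glauber's dynamics.

For each dynamics in this paper, $\langle A(t)\rangle$ is the expectation of $A$ at time $t$. The relaxation time (for $\langle m(0)\rangle\ne0$), the autocorrelation function and the integrated autocorrelation time are

$$
\tau=\int_0^\infty\frac{\langle m(t)\rangle}{\langle m(0)\rangle}\,dt,\qquad
C(t)=\frac{\langle m(0)m(t)\rangle_{\rm eq}}{\langle m^2\rangle_{\rm eq}},\qquad
\tau_{\rm int}=\int_0^\infty C(t)\,dt .
$$

The exponent $z$ describes the growth of these times as $\xi^z$. Glauber's dynamics has $z=2$ by Eq. (2.3).

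The equilibrium distribution multiplied by $1+m$ is again a probability distribution, which we call the *tilted state*. Starting from it,

$$
\langle m(t)\rangle=\langle m^2\rangle_{\rm eq}\,C(t),\qquad \tau=\tau_{\rm int}.
\tag{2.5}
$$

Autocorrelation is thus a special case of relaxation and needs no separate calculation.

## 3. Irreversible Glauber Dynamics

### 3.1 Master equation and skew detailed balance condition

Add an auxiliary spin $\varepsilon=\pm1$. The spins $\sigma_j$ and $\varepsilon$ flip at the respective rates

$$
w_j(\sigma,\varepsilon)=c_j(\sigma)(1-\delta\varepsilon\sigma_j),\qquad
\lambda(\sigma,\varepsilon)=\tfrac12\bigl[\Gamma(\sigma)+\delta\kappa_0N\varepsilon m\bigr].
$$

The two types of Ref. 7 are

$$
\mathrm{SH}_1:\ \Gamma=\alpha N(1-\gamma u),\qquad\qquad \mathrm{SH}_2:\ \Gamma=\delta\kappa_0N .
$$

We take $0<\delta\le1$. At $\delta=0$ the spins $\sigma$ follow Glauber's dynamics. Negative $\delta$, which is allowed for SH₁, reduces to positive $\delta$ on replacing $\varepsilon$ by $-\varepsilon$.

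The distribution $\mu(\sigma,\varepsilon)=\pi(\sigma)/2$ is stationary. Indeed, SDBC holds in the form $\pi(\sigma)w_j(\sigma,-\varepsilon)=\pi(F_j\sigma)w_j(F_j\sigma,\varepsilon)$. The flow into $(\sigma,\varepsilon)$ therefore equals the flow out of $(\sigma,-\varepsilon)$. By Eq. (2.4), the total exit rate $\sum_jw_j+\lambda$ does not depend on $\varepsilon$, so inflow and outflow balance.

The chain is also irreducible, because any spin can be turned to the direction $\varepsilon$, and $\lambda>0$ when all spins equal $\varepsilon$. It therefore converges exponentially to $\mu$ at fixed $N$, and all time integrals below converge.

Let $L$ be the generator of the chain and let $(f,g)=\langle fg\rangle_{\rm eq}$. Write the distribution at time $t$ as $\mu\,(1+q_t)$. Then $\langle A(t)\rangle=(A,q_t)$ whenever $\langle A\rangle_{\rm eq}=0$, and the master equation reads

$$
\frac d{dt}(A,q_t)=(LA,q_t)\qquad\text{for every }A.
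\tag{3.1}
$$

If $W(X,Y)$ denotes the rate of a jump $X\to Y$, the stationarity relation $\langle Lf^2\rangle_{\rm eq}=0$ gives the Dirichlet form

$$
\mathcal E(f):=-(Lf,f)=\frac12\sum_{X,Y}\mu(X)W(X,Y)\bigl[f(Y)-f(X)\bigr]^2\ge0 .
\tag{3.2}
$$

Equation (3.1) implies $\frac d{dt}(q_t,q_t)=-2\mathcal E(q_t)$. In terms of the initial distance from equilibrium, $D=(q_0,q_0)^{1/2}$, we obtain

$$
|\langle\varepsilon(t)\rangle|\le\min(1,D),\qquad \int_0^\infty\mathcal E(q_t)\,dt=\frac{D^2}2 .
\tag{3.3}
$$

The tilted state has $q_0=m$, $D^2=\langle m^2\rangle_{\rm eq}$ and $\langle\varepsilon(0)\rangle=0$.

Below, $O(\cdot)$ refers to $N\to\infty$ at fixed $\alpha$, $\beta J$ and $\delta$. It is uniform in time and in the initial state.

### 3.2 One equation of motion for both types

From Eq. (2.4),

$$
Lm=-\frac2N\sum_jw_j\sigma_j=-\kappa_0m+\alpha\delta\varepsilon(1-\gamma u),\qquad
L\varepsilon=-2\lambda\varepsilon=-\delta\kappa_0Nm-\Gamma\varepsilon .
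$$

Hence, for any constant $b>0$,

$$
\boxed{\ \frac d{dt}\Bigl\langle m(t)+\frac bN\varepsilon(t)\Bigr\rangle=-\kappa\langle m(t)\rangle+R(t)\ }
\tag{3.4}
$$

where

$$
\kappa=\kappa_0(1+b\delta),\qquad R(t)=(\varepsilon r,q_t),\qquad r=\alpha\delta(1-\gamma u)-\frac{b\Gamma}N .
$$

We shall choose $b$ to make $r$ small. Integrating Eq. (3.4) over all time gives

$$
\kappa\int_0^\infty\langle m(t)\rangle\,dt=\langle m(0)\rangle+\frac bN\langle\varepsilon(0)\rangle+\int_0^\infty R(t)\,dt .
\tag{3.5}
$$

Integrating it with the factor $e^{\kappa t}$ gives

$$
\begin{aligned}
\langle m(t)\rangle-\langle m(0)\rangle e^{-\kappa t}
={}&\frac bN\Bigl[e^{-\kappa t}\langle\varepsilon(0)\rangle+\kappa\int_0^te^{-\kappa(t-s)}\langle\varepsilon(s)\rangle\,ds-\langle\varepsilon(t)\rangle\Bigr]\\
&+\int_0^te^{-\kappa(t-s)}R(s)\,ds .
\end{aligned}
$$

The first two terms in the bracket form a weighted average of $\langle\varepsilon(s)\rangle$. Therefore Eq. (3.3) yields

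$$
\bigl|\langle m(t)\rangle-\langle m(0)\rangle e^{-\kappa t}\bigr|\le\frac{2b}N\min(1,D)+\int_0^te^{-\kappa(t-s)}|R(s)|\,ds .
\tag{3.6}
$$

### 3.3 Exact results in the SH₁ type

Take $b=\delta$. Then $r=0$ and $\kappa=\kappa_1$. For every $N$ and every initial state, Eqs. (3.6) and (3.5) become

$$
\bigl|\langle m(t)\rangle-\langle m(0)\rangle e^{-\kappa_1t}\bigr|\le\frac{2\delta}N,\qquad
\tau=\frac1{\kappa_1}\Bigl(1+\frac{\delta\langle\varepsilon(0)\rangle}{N\langle m(0)\rangle}\Bigr).
\tag{3.7}
$$

For the tilted state, the same two equations and Eq. (2.5) give

$$
\bigl|C(t)-e^{-\kappa_1t}\bigr|\le\frac{2\delta}{N\langle m^2\rangle_{\rm eq}^{1/2}}=O(N^{-1/2}),\qquad
\tau_{\rm int}=\frac1{\kappa_1}.
\tag{3.8}
$$

The gain over DBC is the constant factor $1+\delta^2$, so $z=2$.

### 3.4 The SH₂ type without the closure assumption

Take $b=\chi$. By Eq. (2.1), $\kappa=\kappa_2$ and $r=\alpha\delta\gamma(\theta-u)$, so that

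$$
R(t)=\alpha\delta\gamma\bigl[\theta\langle\varepsilon(t)\rangle-\langle\varepsilon u(t)\rangle\bigr].
$$

The closure assumption of Ref. 7 is precisely that this quantity can be neglected. If that is granted, Eqs. (3.5) and (3.6) already give the SH₂ results of Ref. 7, with the error expressed in terms of $R$.

We now bound $R$ instead of neglecting it. Write any function as $f=f_{\rm e}(\sigma)+\varepsilon f_{\rm o}(\sigma)$. Keeping only the flips of $\varepsilon$ in Eq. (3.2), we find

$$
\mathcal E(f)\ge2\langle\lambda f_{\rm o}^2\rangle_{\rm eq}=\Gamma\langle f_{\rm o}^2\rangle_{\rm eq}.
$$

Since $(\varepsilon r,f)=\langle rf_{\rm o}\rangle_{\rm eq}$, the Cauchy–Schwarz inequality gives

$$
\boxed{\ (\varepsilon r,f)^2\le\eta^2\,\mathcal E(f)\ }\qquad
\eta^2:=\frac{\langle r^2\rangle_{\rm eq}}{\Gamma}=O(N^{-2}).
\tag{3.9}
$$

One factor $1/N$ comes from the concentration of $u$ in Eq. (2.2), and the other from the fast flipping of $\varepsilon$.

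*First take $f=q_t$.* By Eq. (3.3), $\int_0^\infty R^2\,dt\le\eta^2D^2/2$. The integral in Eq. (3.6) is then at most $(2\kappa_2)^{-1/2}(\eta^2D^2/2)^{1/2}$. Thus, for every initial state,

$$
\bigl|\langle m(t)\rangle-\langle m(0)\rangle e^{-\kappa_2t}\bigr|\le\Bigl(\frac{2\chi}N+\frac{\eta}{2\sqrt{\kappa_2}}\Bigr)D=O(D/N).
\tag{3.10}
$$

For the tilted state, $D$ is of order $N^{-1/2}$. Dividing by $\langle m(0)\rangle=D^2$ gives

$$
\bigl|C(t)-e^{-\kappa_2t}\bigr|=O(N^{-1/2}).
\tag{3.11}
$$

*Next take $f=Q:=\int_0^\infty q_t\,dt$, starting from the tilted state.* Integrating Eq. (3.1) gives $-(LA,Q)=(A,m)$ for every $A$. With $A=Q$ this says

$$
\mathcal E(Q)=(Q,m)=D^2\tau_{\rm int}.
\tag{3.12}
$$

Equation (3.5) reads $D^2(\kappa_2\tau_{\rm int}-1)=(\varepsilon r,Q)$. Hence $x=\kappa_2\tau_{\rm int}\ge0$ satisfies

$$
|x-1|\le\Delta\sqrt x,\qquad \Delta:=\frac{\eta}{D\sqrt{\kappa_2}}=O(N^{-1/2}).
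$$

In particular $x>0$. Since $|\log x|\le|x^{1/2}-x^{-1/2}|$, we conclude that

$$
\bigl|\log(\kappa_2\tau_{\rm int})\bigr|\le\Delta=O(N^{-1/2}).
\tag{3.13}
$$

Thus $\tau_{\rm int}\to1/\kappa_2$ as $N\to\infty$. By Eq. (2.3), $1/\kappa_2\sim\xi/(\alpha\delta)$ at low temperature, so $z=1$. This completes the proof.

## 4. Summary and Discussion

Both rates in Eq. (1.1) have the form $\kappa_0(1+b\delta)$, with $b=\delta$ for SH₁ and $b=\chi$ for SH₂. The exponent changes in the second case because the susceptibility $\chi$ grows like $2\xi$. The following statements have been proved without a closure assumption.

| | SH₁ | SH₂ |
|---|---|---|
| $\langle m(t)\rangle-\langle m(0)\rangle e^{-\kappa t}$ | $O(1/N)$ | $O(D/N)$ |
| $C(t)-e^{-\kappa t}$ | $O(N^{-1/2})$ | $O(N^{-1/2})$ |
| $\kappa\tau_{\rm int}$ | $1$ exactly | $1+O(N^{-1/2})$ |
| $\tau$ | $1/\kappa$ exactly if $\langle\varepsilon(0)\rangle=0$ | $\tau_{\rm int}$ for the tilted state |
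| $z$ | $2$ | $1$ |

For SH₂, Ref. 7 proposes the exponential law only near equilibrium and under the closure assumption. Equation (3.10) shows that $D\ll N|\langle m(0)\rangle|$ is a sufficient condition by itself. For other initial states our statement remains conditional on the smallness of $R$. As in Ref. 7, $z$ refers to the magnetization and not to the spectral gap. We have not treated the trajectories in the $(m,\varepsilon)$ plane discussed there.

The proof has two by-products. First, the limit $N\to\infty$ need not precede the limit of zero temperature. Inserting Eq. (2.2) and $\kappa_2\ge\delta\kappa_0\chi$ into the definition of $\Delta$ gives

$$
\Delta^2\le\frac{8\theta^2}{(1-\theta^2)\,N\,(1-\theta^N)} .
$$

For $J>0$ we have $\theta^2/(1-\theta^2)=1/(e^{2/\xi}-1)\le\xi/2$, so $\Delta^2\le7\xi/N$ whenever $N\ge\xi$. At fixed $\delta$, the SH₂ time $\tau_{\rm int}$ is therefore of order $\xi$ throughout the range $N\ge\xi\ge1$.

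Second, Eq. (3.12) holds for every $\Gamma(\sigma)$ that makes $\lambda$ nonnegative. Let $L_0$ be Glauber's generator acting on $\sigma$. The two spin-flip flows between $(\sigma,\varepsilon)$ and $(F_j\sigma,\varepsilon)$ add up to $2\mu c_j$, so

$$
T:=(Q,m)=\mathcal E(Q)=-(L_0Q,Q)+\langle\Gamma Q_{\rm o}^2\rangle_{\rm eq}.
$$

Here $T>0$, since $Q$ is not constant. The operator $-L_0$ is symmetric and nonnegative, and $m$ is an eigenfunction with eigenvalue $\kappa_0$. The first term is thus at least $\kappa_0T^2/\langle m^2\rangle_{\rm eq}$. The relation $(L\varepsilon,Q)=0$ gives $\langle\Gamma Q_{\rm o}\rangle_{\rm eq}=-\delta\kappa_0NT$, so the second term is at least $(\delta\kappa_0NT)^2/\langle\Gamma\rangle_{\rm eq}$. Consequently,

$$
\frac1{\tau_{\rm int}}\ge\kappa_0+\frac{(\delta\kappa_0N)^2\langle m^2\rangle_{\rm eq}}{\langle\Gamma\rangle_{\rm eq}} .
\tag{4.1}
$$

The autocorrelation time is strictly below its DBC value at every finite $N$, in line with the general variance reduction by irreversible flows [17]. The rule of Ref. 6, which was studied only numerically in Ref. 7, has $\Gamma=\delta\kappa_0N|m|$. For it, Eq. (4.1) gives $\tau_{\rm int}=O(N^{-1/2})$. This is the gain in time scale found for the mean-field model at high temperature [11].
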